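\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sampling Capabilities of Perturbed Leaders using Edge Noise and Generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedge and conditional random fields draw paths from a Gibbs distribution by a sum-product computation. Perturbed leaders instead randomize the edge weights and run max-sum once. Kuzmin and Warmuth asked whether some randomization of the edges, additive or not, makes the two agree. We show that none does, even with arbitrary correlation between edges: on a five-edge graph, the worst-case error in the edge marginals is at least $1/270$. We determine all acyclic graphs on which agreement is possible. We then let the randomization of an edge depend on all weights within distance $r$. On four-state chains of length $n\gg r$, the best worst-case overlap with the Gibbs distribution is $\exp(-\Theta(n/(r+1)))$. Finally, we give action sets of polynomial size on which every coordinatewise randomization of the past gains has linear regret.
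\end{abstract}

\section{Introduction}

Gibbs distributions over combinatorial objects appear throughout machine learning. They are the predictions of the Hedge algorithm \cite{FS97}, the label distributions of conditional random fields \cite{LMP01}, and the posteriors of models with latent structure \cite{CT19}. When the objects are the paths of an acyclic graph, a sample can be drawn after a sum-product pass \cite{TW03}. For many other structures, finding the best object is far easier than sampling. This has led to a long search for ways to sample with an optimizer.

The usual approach is to randomize the weights and return the object with the largest total weight. It is called Follow the Perturbed Leader in online learning \cite{KV05} and perturb-and-MAP in probabilistic modeling \cite{PY11}. One Gumbel variable per object gives an exact sample \cite{Y77}, but a graph can have exponentially many paths. In a COLT 2005 open problem, Kuzmin and Warmuth \cite{KW05} asked whether it is enough to randomize the edges. That is, can each cumulative edge loss be replaced by a random variable so that the shortest path is distributed as in Hedge? The variable need not be the loss plus a fixed noise. Its law may depend on the loss in any way.

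\begin{table}[t]
\centering
\caption{Ways to compute the score of an edge $e$ from a shared random seed $\omega$}
\label{tab:schemes}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|l}
Scheme & Score passed to the optimizer\\ \hline
additive & $\theta_e+Z_e(\omega)$\\
componentwise & $h_e(\theta_e,\omega)$\\
windowed & $h_e(\theta^{(i-r)},\dots,\theta^{(i+r)},\omega)$, $e$ in table $i$\\
history-based & $h_{e,t}(g_{1,e},\dots,g_{t-1,e},\omega)$ in round $t$
\end{tabular}
\end{table}

Many particular randomizations have been studied. Low-order Gumbel noise is known to be inexact in general and is used as an approximation \cite{PY11,CT19,LDG21}. It yields bounds on the partition function \cite{HJ12}, as well as samplers that call the optimizer repeatedly or enlarge the graph \cite{HMJ13}. The noise law can be learned from data \cite{TAZ12,GHJ14}. In online learning, additive noise has been replaced by dropout \cite{EKW14} and by skipping whole rounds \cite{KW15}, and a bad example for skipping is reported in \cite{KW15}. Feng, Sun and Yin \cite{FSY17} proved lower bounds for local samplers that have no optimizer. We know of no earlier lower bound that covers every local randomization followed by a global optimizer.

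Here we prove such bounds for the schemes of Table~\ref{tab:schemes}. We answer the question of Kuzmin and Warmuth in the negative and identify the exceptional graphs. For windowed schemes on chains we find the best possible overlap with the Gibbs distribution, up to a constant in the exponent. For history-based schemes we show that even the regret guarantee of Hedge is out of reach on general action sets.

Section~\ref{sec:background} fixes the notation and presents the inequality behind our quantitative sampling bounds. The theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. All proofs are deferred to the appendices.

\section{Background}\label{sec:background}

Let $X\subseteq\{0,1\}^d$ be a nonempty set of objects, such as the edge incidence vectors of the source-to-sink paths of a directed acyclic graph. A weight vector $\theta\in\R^d$ defines the Gibbs distribution
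\begin{equation}
G_\theta(x)=\frac{e^{\theta\cdot x}}{\sum_{x'\in X}e^{\theta\cdot x'}} .
\end{equation}
Hedge plays $G_\theta$ with $\theta=-\eta L$, where $L$ is the vector of cumulative losses and $\eta$ is the learning rate.

A \emph{scheme} draws a seed $\omega$, whose law does not depend on $\theta$. It computes a score $h_e$ for each coordinate $e$ from $\omega$ and from the part of $\theta$ that $e$ is allowed to see. It outputs the $x\in X$ that maximizes $h\cdot x$, with ties broken lexicographically. The score functions may be tailored to $X$, and we assume nothing about them except measurability in $\omega$. Independent noise is a special case, since different coordinates can read independent parts of $\omega$.

We write $Q_\theta$ for the law of the output. A scheme is \emph{exact} if $Q_\theta=G_\theta$ for all $\theta$. The \emph{overlap} of two laws is
\begin{equation}
\ov(Q,G)=\sum_x\min\{Q(x),G(x)\},
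\end{equation}
which is one minus their total variation distance.

Given the scores, write $u\succ v$ if $h\cdot(u-v)>0$, or if $h\cdot(u-v)=0$ and the first nonzero entry of $u-v$ is positive. This is a total order on $\R^d$ that is preserved by addition and by positive scaling. The output is the largest element of $X$. The comparison of $u$ with $v$ uses only the scores of the coordinates where they differ.

Our method is to find a linear inequality that holds for each score vector. It then holds for every mixture of score vectors, however the scores are generated.

\begin{lemma}\label{lem:five}
Let $p_0$ and $p_{ij}$, $i,j\in\{1,2\}$, be vectors with $p_{11}+p_{22}=p_{12}+p_{21}$. The vectors and the scores may be random. Define the events $E_{ij}=\{p_{ij}\succ p_0\}$, $R_i=E_{i1}\cup E_{i2}$, $C_j=E_{1j}\cup E_{2j}$ and $A=R_1\cup R_2$. Then
\begin{multline}\label{eq:five}
\sum_{i,j}\Pr(E_{ij}^c)+\Pr(A^c)\\
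+\sum_i\Pr(R_i)+\sum_j\Pr(C_j)\le 5 .
\end{multline}
\end{lemma}

We use the lemma through a game with nine \emph{settings} $(I,J)$, where $I$ and $J$ are nonempty subsets of $\{1,2\}$. The \emph{open} paths of a setting are $p_0$ and the $p_{ij}$ with $i\in I$ and $j\in J$. An output \emph{wins} if
\begin{itemize}
\item $|I|=|J|$ and the output is $p_0$, or
\item $|I|\ne|J|$ and the output is an open path other than $p_0$.
\end{itemize}
If the same random order is used in all settings, the nine terms of \eqref{eq:five} are the winning probabilities of the largest open path. Suppose instead that an open path is sampled with mass proportional to $4$ for $p_0$ and to $1$ for each $p_{ij}$. The nine winning probabilities then add up to
\begin{equation}\label{eq:gibbsvalue}
4\cdot\frac45+\frac48+4\cdot\frac26=5+\frac1{30}.
\end{equation}

Testing for a hidden shared variable by linear inequalities goes back to Block and Marschak \cite{BM60} in choice theory and to Bell \cite{B64} in physics. The Block--Marschak inequalities themselves are of no use here, because Gibbs distributions satisfy them. Lemma~\ref{lem:five} also uses the additivity of the scores.

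Long-range correlation is not the obstacle either. Take a Markov chain given by its transition matrices. Each position can draw a successor for every state from its own matrix, and max-sum can follow these choices from a random initial state. This samples the chain exactly. The independence arguments used for local samplers \cite{FSY17} therefore do not apply once an optimizer is available.

\section{Sampling Capabilities}\label{sec:main}

We first treat schemes in which an edge sees only its own weight. We then enlarge its view in space and in time.

\subsection{Componentwise Schemes}

In a \emph{componentwise} scheme the scores have the form
\begin{equation}
h_e=h_e(\theta_e,\omega).
\end{equation}
This includes additive and multiplicative noise, random rounding, and any family of laws indexed by the edge weight.

Let $\Gamma$ be the graph with vertices $s,v,t$, two edges $a_1,a_2$ from $s$ to $v$, two edges $b_1,b_2$ from $v$ to $t$, and one edge $e_0$ from $s$ to $t$.

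\begin{theorem}\label{thm:five}
Every componentwise scheme for the $s$--$t$ paths of $\Gamma$ satisfies
\begin{equation}
\sup_{\theta\le0}\ \max_e\ \bigl|Q_\theta(x_e=1)-G_\theta(x_e=1)\bigr|\ge\frac1{270}.
\end{equation}
\end{theorem}

This answers the question of \cite{KW05}. Since the error is in the marginals, a perturbed leader cannot even reproduce the expected loss of Hedge.

To describe the exceptions, call a face of $P=\conv X$ a \emph{coordinate face} if it is obtained by fixing some coordinates to $0$ or $1$. If $P$ is the intersection of $[0,1]^d$ with an affine subspace, then all of its faces are of this kind. This is the case for paths in acyclic graphs, for $k$-subsets, and for permutation matrices.

\begin{theorem}\label{thm:exact}
Suppose that every face of $P=\conv X$ of dimension one or two is a coordinate face. Then $X$ has an exact componentwise scheme if and only if $P$ is affinely isomorphic to a product of simplices.
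\end{theorem}

Consider an acyclic graph in which every vertex and edge lies on a source-to-sink path. Cutting it at the vertices common to all such paths splits it into \emph{pieces} connected in series.

\begin{corollary}\label{cor:graphs}
The paths of the graph have an exact componentwise scheme if and only if each path through each piece has an edge used by no other path through that piece. The same holds if exactness is required only for $\theta\le0$.
\end{corollary}

The only exceptions are thus the graphs with enough edges to give every path of every piece its own Gumbel variable. Theorem~\ref{thm:exact} also excludes $k$-subsets of $d$ items for $2\le k\le d-2$, and permutations of three or more items. In these polytopes a vertex has more neighbors than the dimension.

\subsection{Windowed Schemes}

The example $\Gamma$ disappears if neighboring edges may consult each other, because parallel edges can then be merged by a log-sum-exp. We next allow all local preprocessing of this kind.

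A \emph{chain} of length $n$ with $q$ states is given by tables $\theta^{(1)},\dots,\theta^{(n)}\in\R^{q\times q}$. Its objects are the state sequences $(s_0,\dots,s_n)$, encoded by the transitions they use. The weight of a sequence is $\sum_i\theta^{(i)}(s_{i-1},s_i)$. In a \emph{windowed} scheme of radius $r\ge0$, a transition $e$ of table $i$ has score
\begin{equation}
h_e=h_e\bigl(\theta^{(i-r)},\dots,\theta^{(i+r)},\omega\bigr),
\end{equation}
where tables outside the chain are omitted. An example is a noisy convolutional network with receptive field $2r+1$, of any width and with any activations, followed by the Viterbi algorithm. Let
\begin{equation}
V(n,q,r)=\sup_{\text{schemes}}\ \inf_\theta\ \ov(Q_\theta,G_\theta).
\end{equation}

\begin{theorem}\label{thm:window}
There are absolute constants $c_0,C_0>0$ such that, for all $q\ge4$, $r\ge0$ and $n\ge C_0(r+1)$,
\begin{equation}
q^{-\lceil n/(r+1)\rceil-1}\le V(n,q,r)\le 2e^{-c_0n/(r+1)},
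\end{equation}
and also $V(n,q,r)\le499/500$. Both upper bounds remain true if all weights are restricted to absolute value at most $26+2\ln(q(r+1))$.
\end{theorem}

For fixed $q$, every scheme of radius $o(n)$ therefore has worst-case total variation error tending to one. The lower bound on $V$ comes from guessing every $(r+1)$-th state and filling in the gaps, which needs no optimizer. In the worst case, the Viterbi algorithm can improve only the constant in the exponent.

\subsection{History-Based Schemes}

An online learner might hope to match the regret of Hedge without matching its distribution. Let $X\subset\R^d$ now be any finite action set. In round $t$ the learner plays $x_t\in X$ and gains $g_t\cdot x_t$. Its regret on a fixed sequence $g_1,\dots,g_T$ is
\begin{equation}
\max_{x\in X}\sum_t g_t\cdot x-\E\sum_t g_t\cdot x_t .
\end{equation}
A \emph{history-based} scheme plays the maximizer for the scores
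\begin{equation}
h_e=h_{e,t}(g_{1,e},\dots,g_{t-1,e},\omega).
\end{equation}
This covers random-walk perturbation \cite{DLN13}, dropout \cite{EKW14}, skipping \cite{KW15}, bootstrapping, discounting, and noise scales adapted to each coordinate.

\begin{theorem}\label{thm:regret}
For every $T\ge2$ there is a set $X\subset[-\frac14,\frac54]^d$, with $d=O(T^3)$ and $|X|=O(T^6)$, on which every history-based scheme has regret at least $T/2$ for some sequence of standard basis vectors $g_1,\dots,g_T$.
\end{theorem}

Hedge has regret $O(\sqrt{T\log T})$ on all such sequences. The construction keeps the optimizer one step behind along a hidden chain of actions, an idea used by Hazan and Koren \cite{HK16} to bound numbers of oracle queries. In Theorem~\ref{thm:regret} the scheme knows $X$ and has unlimited computing power.

\subsection{Discussion}

Our results concern one call to the optimizer per sample, on the original set of objects. They do not limit samplers that make several calls or enlarge the graph \cite{HMJ13}. They show that some such step, or a global computation of the scores, is needed in the worst case.

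Several questions remain. Theorem~\ref{thm:window} leaves out chains with two or three states, and the constants in its proof are far from practical. We do not know whether the hypothesis on faces in Theorem~\ref{thm:exact} can be dropped. The actions in Theorem~\ref{thm:regret} are not paths, and we do not determine the best regret constant of a perturbed leader on graphs.

\section{Conclusion}\label{sec:conclusion}

Randomizing the edges of an acyclic graph can reproduce Hedge only when the Gumbel trick already does so piece by piece. Nonlinear noise and shared randomness add no further cases. On chains, even arbitrary local preprocessing leaves an overlap that is exponentially small in the ratio of the length to the window size.

\appendices

\section{Proof of Lemma \ref{lem:five}}

\begin{proof}
Fix an outcome. Form the bipartite graph with rows $1,2$, columns $1,2$, and an edge $ij$ whenever $E_{ij}$ occurs. If $p_{11}\succ p_0$ and $p_{22}\succ p_0$, then $p_{12}+p_{21}\succ2p_0$, so $E_{12}$ or $E_{21}$ occurs. The same holds with the two diagonals exchanged. Hence the edge set is never a pair of disjoint edges, so it is empty or connected.

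A connected graph has at most one more vertex than it has edges. Counting the non-isolated vertices gives
\begin{equation}
\sum_i\mathbf 1_{R_i}+\sum_j\mathbf 1_{C_j}\le\sum_{i,j}\mathbf 1_{E_{ij}}+\mathbf 1_A .
\end{equation}
Take expectations and rearrange.
\end{proof}

\section{Proof of Theorem \ref{thm:five}}

\begin{proof}
Let $p_0$ be the path $e_0$ and let $p_{ij}$ be the path $a_ib_j$. In the setting $(I,J)$, put $\theta_{e_0}=0$. Give weight $-\ln2$ to the $a_i$ with $i\in I$ and the $b_j$ with $j\in J$, and weight $-B$ to the remaining edges.

Define the events of Lemma~\ref{lem:five} from the scores in the setting $I=J=\{1,2\}$. An edge of an open path always has the same weight as in that setting, and hence the same score for each $\omega$. Comparisons between open paths therefore do not depend on the setting. It follows that a win implies
\begin{itemize}
\item $E_{ij}^c$ in the setting $(\{i\},\{j\})$,
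\item $A^c$ in the setting $(\{1,2\},\{1,2\})$,
\item $R_i$ in the setting $(\{i\},\{1,2\})$,
\item $C_j$ in the setting $(\{1,2\},\{j\})$.
\end{itemize}
By Lemma~\ref{lem:five}, the nine winning probabilities of the scheme sum to at most $5$. By \eqref{eq:gibbsvalue}, the sum for $G_\theta$ tends to $5+1/30$ as $B\to\infty$. In some setting the two differ by at least $1/270-o(1)$.

In the four cases above, winning means using the edge $e_0$, $e_0$, $a_i$ and $b_j$, respectively. Each winning probability is thus an edge marginal.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

A polytope is \emph{simple} if the edge directions at each vertex are linearly independent. Kaibel and Wolff \cite{KaW00} proved that every simple polytope with $0/1$ vertices is a product of simplices. We need this only up to affine isomorphism. We also use standard facts about the cone at a vertex \cite{Z95}.

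Fix $x\in X$, and let $Y$ be the set of vectors $x'-x$ with $x'$ adjacent to $x$ in $P$. These vectors generate the extreme rays of the pointed cone $\cone(P-x)$. Call distinct $y,u\in Y$ \emph{linked} if their edges lie in a common two-dimensional face. For $y\in Y$, write $w_y=e^{\theta\cdot y}$ and $E_y=\{y\succ0\}$.

\begin{lemma}\label{lem:cond}
Under the hypothesis of Theorem~\ref{thm:exact}, an exact componentwise scheme satisfies $\Pr(E_y)=w_y/(1+w_y)$ for all $\theta$ and all $y\in Y$. If $u$ is linked to $y$, then
\begin{equation}\label{eq:cond}
\frac1{(1+w_u)^2}\le\Pr(E_u^c\mid E_y)\le\frac1{1+w_u}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a coordinate face. Send the weights of its fixed coordinates to $+\infty$ or $-\infty$, according to whether they are fixed to $1$ or $0$. This changes neither the order on $X\cap F$ nor the conditional law $G_\theta(\cdot\mid F)$. By exactness, the output lies in $F$ with probability tending to one, and it is then the largest element of $X\cap F$. So for the original $\theta$, that element has law $G_\theta(\cdot\mid F)$.

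Applying this to an edge gives $\Pr(E_y)$. A two-dimensional face projects injectively onto two of the coordinates, so it is a triangle or a parallelogram. In both cases, $x$ is its largest vertex exactly on $E_y^c\cap E_u^c$.

For a parallelogram this event has probability $1/((1+w_y)(1+w_u))$. Then $E_y$ and $E_u$ are independent, and \eqref{eq:cond} holds. For a triangle it has probability $1/(1+w_y+w_u)$. Subtracting this from $\Pr(E_u^c)$ and dividing by $\Pr(E_y)$ gives
\begin{equation}
\Pr(E_u^c\mid E_y)=\frac1{1+w_u}\cdot\frac{1+w_y}{1+w_y+w_u}.
\end{equation}
The last factor lies between $1/(1+w_u)$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Suppose that an exact scheme exists. We show that $Y$ is linearly independent.

\emph{Step 1: any two elements of $Y$ are linked.} Suppose that distinct $y,z\in Y$ are not linked. Let $N$ be the set of elements linked to $y$, and let
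\begin{equation}
H=E_y\cap\bigcap_{u\in N}E_u^c .
\end{equation}
We claim that the output on $H$ is $x+y$.

Modulo the line $\R y$, the extreme rays of $\cone Y$ come from its two-dimensional faces that contain $y$. Hence
\begin{equation}
\cone Y+\R y=\cone N+\R y .
\end{equation}
Each $z'\in Y\setminus(N\cup\{y\})$ can therefore be written as $z'=\nu-by$ with $\nu\in\cone N$. Since $z'$ is extreme, $b>0$. On $H$ we have $\nu\preceq0$ and $y\succ0$, so $z'\prec0$. Thus all elements of $Y\setminus\{y\}$ are $\prec0$ on $H$.

Any $x'\in X$ satisfies $x'-x=ay+\nu'$ with $a\ge0$ and $\nu'\in\cone(Y\setminus\{y\})$. In each coordinate, the entries of the vectors in $Y$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. Looking at a coordinate where $y$ is nonzero shows that $a\le1$. So $x'-x\preceq ay\preceq y$ on $H$, which proves the claim.

Because $z$ is extreme, some linear functional vanishes on $z$ and is negative on $Y\setminus\{z\}$. A small change gives a vector $\phi$ with $\phi\cdot z>0$ and $\phi\cdot u<0$ for all $u\in Y\setminus\{z\}$. Put $\theta=M\phi$ and let $M\to\infty$. The claim and Lemma~\ref{lem:cond} give
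\begin{equation}
Q_\theta(x+y)\ge\Pr(H)=(1-o(1))\,w_y .
\end{equation}
But $G_\theta(x+y)\le w_y/w_z=o(w_y)$, a contradiction.

\emph{Step 2: independence.} Suppose that $Y$ is dependent. A minimal dependent subset gives $y=\sum_{u\in U}a_uu$, where $U\subseteq Y\setminus\{y\}$ is independent and all $a_u\ne0$. Choose $\theta$ with $\theta\cdot u=-M\sgn a_u$ for $u\in U$. By Step 1, \eqref{eq:cond} applies to each $u\in U$, so
\begin{equation}
\Pr(a_uu\prec0\mid E_y)\to1\quad\text{as }M\to\infty .
\end{equation}
For large $M$, it happens with positive probability that $y\succ0$ while all its summands $a_uu$ are $\prec0$. This is impossible.

As $x$ was arbitrary, $P$ is simple, and hence a product of simplices by \cite{KaW00}.

Conversely, let $\Psi$ be an affine isomorphism from $P$ onto a product of standard simplices. Let $\gamma$ have independent standard Gumbel entries. Choose $Z=Z(\gamma)$ so that $Z\cdot x$ equals $\gamma\cdot\Psi(x)$ up to a constant on $P$, and put $h=\theta+Z$. Since $\theta\cdot x$ is an affine function of $\Psi(x)$, both $G_\theta$ and the maximization split over the factors. The Gumbel trick \cite{Y77} is exact in each factor.
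\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graphs}]
If each path of each piece has a private edge, add an independent Gumbel variable to one such edge per path. This scheme is exact.

Conversely, suppose that a scheme is exact for $\theta\le0$. The path polytope is defined by $x\ge0$ and the unit flow equations, so all its faces are obtained by fixing coordinates to $0$. The proof of Lemma~\ref{lem:cond} then only lowers weights, and it is valid for $\theta\le0$. Any weight vector can be made nonpositive by adding differences of a vertex potential, which does not change the numbers $w_y$. Steps 1 and 2 therefore apply, and $P$ is simple.

The polytope $P$ is the product of the polytopes of the pieces, so each of these is simple and is a product of simplices. Consider a piece with at least two paths. None of its edges lies on all of its paths. Each coordinate $x_e$ is a sum of functions of the separate factors and takes only two values on the vertices, so it depends on exactly one factor. Two edges that belong to different factors occur together on some path.

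Order the vertices of the piece topologically. The edges that cross a given gap between consecutive vertices exclude one another, so they belong to one factor. Each inner vertex is avoided by some path, so some edge crosses both gaps next to it. Hence all edges belong to one factor, and the polytope of the piece is a simplex. The facet opposite a path has the form $x_e=0$, and this $e$ is private to that path.
\end{proof}

\section{Proof of Theorem \ref{thm:window}}

We embed the game of Section~\ref{sec:background} in a chain so that no window reveals the setting. The setting is encoded in a product of random permutations, a device familiar from Kilian's randomization of branching programs \cite{K88}. The optimizer could still combine the windows, but it compares two paths by thresholding a sum. The next lemma, a standard fact of Boolean analysis \cite{O14}, limits what such a comparison can detect.

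\begin{lemma}\label{lem:parity}
Let $f:\{-1,1\}^m\to\{0,1\}$ be nondecreasing or nonincreasing in each variable. Let $\sigma$ be uniform and let $\chi=\prod_l\sigma_l$. Then
\begin{equation}
\bigl|\E[f\mid\chi=1]-\E[f\mid\chi=-1]\bigr|\le1/\sqrt m .
\end{equation}
\end{lemma}

\begin{proof}
Let $D_lf$ be half the difference between the values of $f$ at $\sigma_l=1$ and at $\sigma_l=-1$. It has constant sign, so $|\E\chi f|\le\E|D_lf|=|\E\sigma_lf|$ for every $l$. By Bessel's inequality, $\sum_l(\E\sigma_lf)^2\le\operatorname{Var}f\le1/4$. Thus $2|\E\chi f|\le1/\sqrt m$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
\emph{Lower bound.} Split the tables into $k=\lceil n/(r+1)\rceil$ consecutive groups of size at most $r+1$. Use $\omega$ to draw the $k+1$ boundary states independently and uniformly. Within each group, use fresh shared randomness to draw the inner states from their Gibbs conditional law given the boundary states. Every table of the group can carry out this same draw, because it sees the whole group. Give score $1$ to the chosen transitions and $0$ to all others. Then $Q_\theta\ge q^{-k-1}G_\theta$ pointwise.

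\emph{The gadget.} Put $m=4\cdot10^6$. We use the states $0,1,2,3$. A transition listed below is \emph{allowed}, and has weight $0$ unless stated otherwise. All other transitions, including those that involve further states, have weight $-B$.

For a permutation $\pi$ of $\{1,2,3\}$, the table of $\pi$ allows $0\to0$ and $i\to\pi(i)$ for $i=1,2,3$. The \emph{block} of $\pi$ consists of this table with $r$ tables of the identity permutation on each side. A gadget is the following sequence:
\begin{enumerate}
\item a table allowing $0\to0$ with weight $\ln4$, $0\to1$ and $0\to2$;
\item the blocks of $\pi_1,\dots,\pi_m$;
\item a table allowing $0\to0$, $1\to1$ and $2\to1$;
\item a table allowing $0\to0$, $1\to1$ and $1\to2$;
\item the blocks of $\pi'_1,\dots,\pi'_m$;
\item a table allowing $0\to0$, $1\to0$ and $2\to0$.
\end{enumerate}
It has $\ell=2m(2r+1)+4$ tables, and $\ell+1\le4m(r+1)$. Set $C_0=4m$ and $B=\ln(7500q^2\ell)$. Then $B\le26+2\ln(q(r+1))$.

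The chain consists of $k=\lfloor n/(\ell+1)\rfloor\ge1$ gadgets, each followed by a table whose weights are all zero. Any remaining tables are also zero. All permutations are independent, uniform, and independent of $\omega$. For fixed $\omega$, the scores in a block depend only on the permutation of that block, and the scores outside the blocks are constant.

In one gadget, let $\pi=\pi_m\circ\dots\circ\pi_1$ and
\begin{equation}
I=\{i\in\{1,2\}:\pi(i)\ne3\}.
\end{equation}
Define $J$ in the same way from the $\pi'_l$. Then $(I,J)$ is uniform over the nine settings. The paths through the gadget that use only allowed transitions are the all-zero path $p_0$ and one path $p_{ij}$ for each $i\in I$ and $j\in J$. The path $p_{ij}$ enters part 2 in state $i$ and part 5 in state $j$. These are the open paths. They all start and end in state $0$. When all five exist, $p_{11}+p_{22}=p_{12}+p_{21}$. A state sequence \emph{wins the gadget} if its restriction to the gadget wins in the setting $(I,J)$.

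\emph{Wins of the Gibbs sample.} The zero tables make the restrictions to different gadgets independent under $G_\theta$. In one gadget, give each path the mass $e^{\text{weight}}$. The allowed transitions out of any state have total mass at most $6$ in part 1, at most $2$ in part 4, and at most $1$ in every other table. The remaining transitions out of a state have total mass at most $qe^{-B}$. Sum over the initial state and over the nonempty set of tables where a transition is not allowed. The paths that are not open then have total mass at most
\begin{equation}
12q\bigl((1+qe^{-B})^\ell-1\bigr)\le24q^2\ell e^{-B}=\frac{24}{7500}.
\end{equation}
The open paths have total mass at least $5$, so the sample is open with probability at least $1-1/1500$. Now average over the permutations and use \eqref{eq:gibbsvalue}. The gadgets are won independently, each with probability at least
\begin{equation}\label{eq:gwin}
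\frac59+\frac1{270}-\frac1{1500}.
\end{equation}

\emph{Wins of the scheme.} Fix $\omega$. Let $\hat p$ be the largest open path of a gadget. It depends only on the permutations of that gadget. If the output restricts to an open path, that path is $\hat p$, since open paths share their end states and can be exchanged. Hence the output wins the gadget only if $\hat p$ wins. Define $E_{ij}$, $R_i$, $C_j$ and $A$ as in Lemma~\ref{lem:five}, in every setting where the paths involved are open.

Condition on all the $\pi'_l$. Fix $i\in\{1,2\}$ and condition also on the trajectory
\begin{equation}
\tau=\bigl(i,\ \pi_1(i),\ \pi_2\pi_1(i),\ \dots,\ \pi(i)\bigr),
\end{equation}
assuming that $\pi(i)\ne3$. Each $\pi_l$ then has two possible values, one even and one odd. The signs $\sigma_l=\sgn\pi_l$ are independent and uniform. The permutation $\pi$ is determined by $\pi(i)$ and $\chi=\prod_l\sigma_l$. One value of $\chi$ gives $I=\{i\}$ and the other gives $I=\{1,2\}$. In particular, $\tau$ has the same law given either value of $I$.

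Under this conditioning the paths $p_{ij}$, $j\in J$, are fixed, and they coincide throughout part 2. Therefore
\begin{equation}
h\cdot(p_{ij}-p_0)=\beta_j+\sum_l\alpha_l\sigma_l ,
\end{equation}
where the coefficients $\alpha_l$ do not depend on $j$. The outcome of a tie is also fixed. So the indicator of $E_{ij}$ is a nondecreasing function of $\sum_l\alpha_l\sigma_l$, and so is the indicator of $R_i$ when $J=\{1,2\}$.

Apply Lemma~\ref{lem:parity}, then average over $\tau$ and over the $\pi'_l$ given $J$. Changing $I$ from $\{i\}$ to $\{1,2\}$ changes the conditional probability of each of these events by at most $1/\sqrt m$. The same argument applies to $E_{ij}$ and $C_j$ when $J$ is changed from $\{j\}$ to $\{1,2\}$.

In the nine settings, $\hat p$ wins exactly on the nine events in \eqref{eq:five}. Move each event to the setting $I=J=\{1,2\}$. This takes two changes for each $E_{ij}^c$ and one for each $R_i$ and $C_j$, so twelve in all. Lemma~\ref{lem:five} applies in that setting. Thus $\hat p$ wins with probability at most
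\begin{equation}\label{eq:swin}
\frac19\Bigl(5+\frac{12}{\sqrt m}\Bigr)=\frac59+\frac1{1500}.
\end{equation}
Given $\omega$, the wins of $\hat p$ in different gadgets are independent.

\emph{Upper bounds.} For any event $W$ we have $\ov(Q,G)\le Q(W)+G(W^c)$. First let $W_\theta$ be the event that the first gadget is won. By \eqref{eq:gwin} and \eqref{eq:swin},
\begin{equation}
\E_\theta\ov(Q_\theta,G_\theta)\le1-\frac1{270}+\frac2{1500}<\frac{499}{500}.
\end{equation}
Next let $W_\theta$ be the event that at least a fraction $5/9+1/540$ of the gadgets are won. This fraction is more than $10^{-3}$ above \eqref{eq:swin} and more than $10^{-3}$ below \eqref{eq:gwin}. Apply Hoeffding's inequality to the Gibbs sample, and to the paths $\hat p$ given $\omega$. It yields
\begin{equation}
\E_\theta\ov(Q_\theta,G_\theta)\le2\exp(-2\cdot10^{-6}k).
\end{equation}
Since $k\ge n/(8m(r+1))$, the theorem follows.
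\end{proof}

\section{Proof of Theorem \ref{thm:regret}}

\begin{proof}
Put $\rho=1/(4T)$, $m=4(\rho^{-2}+1)$ and $d=mT$. Index the standard basis of $\R^d$ as $\mathbf e_{j,v}$, with $1\le j\le T$ and $1\le v\le m$.

Take a Hadamard matrix whose order is the power of two in $[d,2d)$, and keep $d$ of its columns. Let $F\subset\{-1,1\}^d$ consist of the resulting rows and their negatives. The columns are orthogonal, so the average of $(f\cdot h)^2$ over the rows is $\|h\|_2^2$. Hence
\begin{equation}\label{eq:frame}
\max_{f\in F}f\cdot h\ge\|h\|_2\quad\text{for all }h\in\R^d .
\end{equation}
Let $X$ consist of the vectors
\begin{equation}
x(v,s,f)=\sum_{j=1}^s\mathbf e_{j,v}+(T-s)\rho f ,
\end{equation}
where $1\le v\le m$, $0\le s\le T$ and $f\in F$. The bounds on $d$, on $|X|$ and on the entries are immediate. Fix one label $(v,s,f)$ for each action.

Draw $u$ uniformly from $\{1,\dots,m\}$ and let $g_t=\mathbf e_{t,u}$. The action $x(u,T,f)$ has total gain $T$. In round $t$, the action $x(v,s,f)$ gains at most $1/4+\mathbf 1\{v=u,\ s\ge t\}$.

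Fix $t$ and $\omega$. Let $h$ be the score vector, and let $z$ be its restriction to the coordinates $(j,v)$ with $j\ge t$. These coordinates have seen only zeros, so $z$ does not depend on $u$.

Suppose that $h\ne0$ and that the output is $x(v,s,f)$ with $s\ge t$. Compare it with $x(v,t-1,f^*)$, where $f^*$ attains the maximum in \eqref{eq:frame}. Optimality gives
\begin{equation}
\sum_{j=t}^sz_{j,v}\ge(s-t+1)\,\rho\,\|h\|_2 .
\end{equation}
So some $j\ge t$ has $z_{j,v}>0$ and $z_{j,v}\ge\rho\|z\|_2$. At most $\rho^{-2}$ values of $v$ have this property. If $h=0$, the output is one fixed action.

Consequently, whenever $s\ge t$, the index $v$ lies in a set of size at most $\rho^{-2}+1=m/4$ that does not depend on $u$. The expected gain in round $t$ is therefore at most $1/4+1/4$. The regret averaged over $u$ is at least $T/2$, so it is at least $T/2$ for some $u$.
\end{proof}

\end{document}
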